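# Packet Selection in Networks of Rechargeable Links: Near-Linear Inapproximability with Three Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study packet selection in a network of $p$ rechargeable links. Packets arrive in a known order on prescribed routes, and the goal is to minimise the capacity placed on the links plus the cost of rejected packets. Schmid, Svoboda and Yeo gave a constant-factor approximation for one link, and extended it to networks in time exponential in the number of multi-hop packets. We show that no comparable guarantee is possible in polynomial time unless P = NP. For every $\varepsilon>0$, the problem is NP-hard to approximate within $p^{1-\varepsilon}$, even if all packets have weight one, all routes have at most three links, and the network has treewidth two. On a star, still with unit weights, it is NP-hard to approximate within $p^{1/9-\varepsilon}$. In both results the rejection cost is part of the input and is inverse-polynomial in $p$. The first exponent is optimal for polynomially many packets: we give a randomised $O(p\log(pt))$-approximation for $t$ packets with arbitrary weights and routes.

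## 1 Introduction

This paper asks how much of the approximability of packet selection survives when one rechargeable link is replaced by a network. We find that a second hop already forces a polynomial ratio, and a third forces a nearly linear one.

**Rechargeable networks.** We use the model of Schmid, Svoboda and Yeo [15]. The two players at the ends of a link each place some capacity on it. Forwarding a packet of weight $x$ moves $x$ units from the sender's end to the receiver's end, and neither end may become negative. A packet comes with a route, and either crosses the whole route or is rejected at cost $fx+m$. The players jointly minimise the capacity plus the rejection cost.

**Motivation and earlier results.** The links model payment channels, and the rejection cost models a lost forwarding fee. For one link, the problem is NP-hard and has a $(1+\varepsilon)(1+\sqrt3)$-approximation [15]. For a network with $\ell$ multi-hop packets, the same paper obtains this ratio with an extra factor $2^\ell$ in the running time.

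Chatterjee, Křišťan, Schmid, Svoboda and Yeo [7] identify the extension to networks as the main question left by [15]. They let the players also choose the topology, reduce to a star, and give a ratio linear in the number of players. For clustered traffic they improve it to a square root. Their only lower bound is the NP-hardness inherited from one link, and we know of no published result that excludes even an approximation scheme. Variants with fixed capital [4] and with online arrivals [5, 6] have also been studied.

**Our contributions.** With unit weights and one-hop routes, the problem is solved exactly by trying all capacities and running a dynamic program on each link. We prove the following for longer routes, where $p$ is the number of links.

- With unit weights and at most three hops, approximation within $p^{1-\varepsilon}$ is NP-hard (Theorem 8). The routes are prescribed and need not be shortest paths.
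- With unit weights on a star, approximation within $p^{1/9-\varepsilon}$ is NP-hard (Theorem 11). The bound carries over to the topology design problem of [7] (Corollary 12).
- Every instance with $t$ packets has a randomised $O(p\log(pt))$-approximation (Theorem 13). Our hard instances have $t=p^{O(1)}$, so this matches the first bound up to a factor $p^\varepsilon$.

In particular, unless P = NP, the factor $2^\ell$ in [15] cannot be made polynomial, even on a star.

Both lower bounds use a rejection cost $c=f+m$ that is inverse-polynomial in $p$. It may be split between $f$ and $m$ in any way. A small $c$ is unavoidable: accepting one more unit packet with three hops needs at most three more units of capacity, so accepting everything is a $\max\{1,3/c\}$-approximation.

**Techniques.** A cheap solution uses few links, so it can represent only few candidate solutions of a 3SAT instance. Short fingerprints tell these candidates apart, which lets local balance conditions verify a global condition. The PCP theorem is not needed.

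Several ingredients come from earlier work. Checking computations by fingerprints goes back to Lipton [10], and hashing along a tree to Merkle [13]. Umans [17] and Marx [12] create gaps by using dispersers or hash families against small solutions; see [8] for recent developments. Self-composition is a standard way to amplify gaps for linear systems [2, 3]. Sparse tables of polynomial evaluations also appear in a recent hardness proof for the closest vector problem [14], from which we use no result. Our fingerprints are the expanders of Guruswami, Umans and Vadhan [9].

**Organisation.** Section 2 fixes notation, and Section 3 develops the building blocks. Section 4 proves the bound for three hops, and Section 5 the bound for stars. Section 6 treats topology design and the upper bound. Section 7 lists open questions.

## 2 Notation and definitions

The network is a simple graph with $p$ links, each with a reference direction. There are $t\ge2$ packets. Packet $i$ has a weight $x_i>0$ and a route, which is a directed simple path. Define $v_i\in\mathbb R^p$ to be $x_i$ on the links that the route crosses forwards, $-x_i$ on those it crosses backwards, and $0$ elsewhere.

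A solution is a set $I$ of accepted packets. The *load* of link $e$ at time $j\in\{0,\dots,t\}$ is $\sum_{i\in I,\,i\le j}v_i(e)$. The least capacity $M_e$ that supports the solution is the largest load of $e$ minus the smallest. Thus

$$
OPT=\min_I\Big(\sum_e M_e+\sum_{i\notin I}(fx_i+m)\Big).
$$

We often use two facts. During any time interval, the load of $e$ changes by at most $M_e$. If an accepted unit packet crosses $e$, then $M_e\ge1$.

The *size* of an integer matrix $A$ is $|A|=\sum_{i,j}|A_{ij}|$. The *activity* of a 0/1 vector $z$ is $\sum_{i,j}|A_{ij}|z_j$. We write $\|\cdot\|$ for the $\ell_1$ norm and $[n]$ for $\{1,\dots,n\}$.

A *measure* is a nonnegative function on a finite set. Its image under a map $g$ is $(g\mu)(b)=\sum_{g(a)=b}\mu(a)$. Taking images does not increase $\ell_1$ distances. If two maps agree outside a set of $\mu$-mass $\beta$, then their images of $\mu$ are within distance $2\beta$.

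## 3 Preliminary insights and building blocks

### 3.1 A zero-sum problem

An instance of ZERO SUM consists of nonempty sets $C_1,\dots,C_n\subseteq\mathbb F_2^n$, each of size at most $7$, where $n$ is a power of two. It is a yes-instance if $u_1+\dots+u_n=0$ for some $u_i\in C_i$.

**Lemma 1.** *ZERO SUM is NP-hard.*

*Proof.* Take a 3SAT formula. For each variable and each two consecutive clauses among those containing it, create a coordinate. For each satisfying assignment to the variables of clause $i$, put a vector into $C_i$. This vector has the assigned values in the coordinates involving clause $i$, and zero elsewhere. A choice of vectors sums to zero exactly when the assignments agree. Pad with zero coordinates and sets $\{0\}$. ∎

By padding, we may assume that $n$ exceeds any given constant.

### 3.2 Fingerprints

Let $q,h\ge2$ be powers of two and let $s\ge1$ be an integer. Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, which can be found deterministically in time polynomial in $n$ and $q$ [16]. Read $u\in\mathbb F_2^n$ as a polynomial of degree less than $n$. Its *fingerprint* under the *seed* $y\in\mathbb F_q$ is

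$$
\phi_y(u)=\big(u(y),\ (u^h\bmod E)(y),\ \dots,\ (u^{h^{s-1}}\bmod E)(y)\big)\in\Sigma:=\mathbb F_q^s .
$$

As $h$ is a power of the characteristic, $\phi_y(u+u')=\phi_y(u)+\phi_y(u')$.

**Theorem 2** ([9, Theorem 3.3]). *Every set $U$ of at most $h^s$ vectors satisfies*

$$
\sum_{y\in\mathbb F_q}|\phi_y(U)|\ge\big(q-(n-1)(h-1)s\big)|U|.
$$

Put $T=h^s$ and $\eta=nhs/q$, and assume $\eta\le1/4$. The right-hand side above is at least $(1-\eta)q|U|$. Given $S\subseteq\mathbb F_q\times\Sigma$, call $u$ *popular for $S$* if $(y,\phi_y(u))\in S$ for at least $2\eta q$ seeds $y$. Random seeds are always uniform and independent.

**Lemma 3.**

1. *If $u\ne0$, then $\Pr_y[\phi_y(u)=0]\le2\eta$.*
2. *If $|S|<\eta qT$, then fewer than $T$ vectors are popular for $S$.*
3. *If $\nu$ is a probability distribution on at most $T$ vectors, there are decoders $D_y:\Sigma\to\operatorname{supp}\nu$ with $\Pr_{y,\,u\sim\nu}[D_y(\phi_y(u))\ne u]\le\eta$.*

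*Proof.* For (1), apply Theorem 2 to $\{0,u\}$.

For (2), suppose that $T$ vectors are popular. They give at least $(1-\eta)qT$ distinct pairs $(y,\phi_y(u))$, of which at most $(1-2\eta)qT$ lie outside $S$. Hence $|S|\ge\eta qT$.

For (3), list the support as $u_1,u_2,\dots$ with masses $\nu_1\ge\nu_2\ge\cdots$, and append a final mass $0$. Let $D_y$ return the first vector with the given fingerprint, or $u_1$ if there is none. Let $\delta_i$ be the probability over $y$ that $u_i$ is decoded wrongly. Exactly $|\phi_y(\{u_1,\dots,u_j\})|$ of the first $j$ vectors are decoded correctly, so $\sum_{i\le j}\delta_i\le\eta j$. Therefore

$$
\sum_i\nu_i\delta_i=\sum_j(\nu_j-\nu_{j+1})\sum_{i\le j}\delta_i\le\eta\sum_j j(\nu_j-\nu_{j+1})=\eta. \qquad ∎
$$

### 3.3 Simulating linear equations with three hops

The next lemma turns a linear system into a packet sequence. The capacity of a solution bounds both the number of nonzero variables and the error in the equations.

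**Lemma 4.** *Let $A$ be an integer matrix with no zero row or column, and let $z_0$ be one of its variables. Let $B\ge1$ be an integer and let $0<\gamma\le1$. In time polynomial in $|A|$, $B$ and $1/\gamma$, one can construct an instance with unit packets, routes of at most three links, and $O(|A|+\log B)$ links, such that:*

1. *If $Az=0$ has a 0/1 solution with $z_0=1$ and activity $H$, then $OPT=O(H+\log(B|A|))$.*
2. *If $OPT<B$, then some $z\ge0$ with $z_0=1$ and $\|Az\|\le\gamma$ has fewer than $B$ nonzero entries.*

*The network is planar and has treewidth two. Both $t$ and $1/c$ are polynomial in $|A|$, $B$ and $1/\gamma$.*

*Proof.* Let $k=\lceil\log_2(12B|A|)\rceil$. Add variables $g_1,\dots,g_k$ and equations $2g_{i-1}-g_i=0$ for $i\in[k]$, where $g_0=z_0$. Call the extended matrix $A'$. These equations will make it expensive to keep $z_0$ small.

*The network.* Create a hub $o$. For each row of $A'$, create a node $u$ and a *row link* directed from $o$ to $u$.

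Write each column as a list of $d$ entries $\pm1$, repeating a row as often as its coefficient requires. Put the positive entries first. Let $u_1,\dots,u_d$ be the corresponding row nodes. Create new nodes $w_1,\dots,w_d$ and the *private links* $ow_i$ and $w_iu_i$. Deleting $o$ leaves disjoint stars, so the network is planar and has treewidth two.

*Bundles.* The *bundle* of a column consists of $2d+1$ packets in a fixed order. Start with the routes

$$
P_0=(o,w_1),\qquad P_i=(w_i,o,w_{i+1})\ \ (0<i<d),\qquad P_d=(w_d,o).
$$

Then do the following for each entry $i$.

- If it is positive, append $u_i$ to $P_{i-1}$ and add the route $Q_i=(o,u_i,w_i)$.
- If it is negative, prepend $u_i$ to $P_i$ and add the route $Q_i=(w_i,u_i,o)$.

No positive entry follows a negative one, so no route is extended at both ends. Hence all routes have at most three links.

Each private link lies on exactly two routes of the bundle, in opposite directions. These shared links connect all $2d+1$ routes. Accepting the whole bundle therefore leaves the private loads unchanged and adds the column to the row loads.

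*The sequence.* Let $G_k$ be the bundle of $g_k$. For $1\le i<k$, let $G_i$ be the bundle of $g_i$ followed by two copies of $G_{i+1}$. A *round* consists of one bundle for each variable of $A$, followed by two copies of $G_1$. It contains $2^k$ bundles of $g_k$. Set

$$
\Delta=2|A'|B,\qquad R=\lceil4\Delta/\gamma\rceil,\qquad c=\frac1{3|A|R}.
$$

The packet sequence consists of $R$ rounds.

*Proof of (1).* Accept the bundles of the variables with $z_j=1$ and all bundles of $g_1,\dots,g_k$. All loads return to zero after each round. The rows of $A$ need total capacity at most $H$. Each added row needs capacity $2$, and each of the $2H+O(k)$ private links in use needs capacity $1$. At most $3|A|$ packets are rejected per round, so the total rejection cost is at most $1$.

*Proof of (2).* Take a solution of cost less than $B$. For each variable $j$, let $N_j$ count the accepted packets on its route $P_0$. If $N_j>0$, a private link of $j$ has capacity at least $1$. So fewer than $B$ of the $N_j$ are nonzero.

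The acceptance counts of two routes that share a private link differ by at most its capacity. Hence the count of every route in bundle $j$ is within $B$ of $N_j$. The final row loads have total absolute value less than $B$. It follows that

$$
\|A'N\|\le B+|A'|B\le\Delta.
$$

Fewer than $B/c\le2^kR/4$ packets are rejected, so $N_{g_k}\ge\frac34\,2^kR$. Consequently,

$$
N_{z_0}=2^{-k}N_{g_k}+\sum_{i=1}^k2^{-i}\big(2N_{g_{i-1}}-N_{g_i}\big)\ge\tfrac34R-\Delta\ge R/2 .
$$

Restrict $N/N_{z_0}$ to the variables of $A$. The resulting vector $z$ satisfies $\|Az\|\le2\Delta/R\le\gamma$. ∎

## 4 A near-linear lower bound

We now construct the linear system to which Lemma 4 is applied. Fix an integer $s\ge2$, assume that $n$ is large in terms of $s$, and set

$$
h=n^s,\qquad q=n^{s+10},\qquad T=n^{s^2},\qquad \eta=s/n^9,\qquad \theta=\eta/|\Sigma|.
$$

Arrange $C_1,\dots,C_n$ at the leaves of a complete binary tree. For a node $v$, let $W_v$ be the set of sums obtained by choosing one vector at each leaf below $v$. The system describes the fingerprints of these sums under two seeds at a time. Write $\phi_{yy'}(u)=(\phi_y(u),\phi_{y'}(u))$.

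The variables are a *scale* $z_0$ and the entries of the following measures, for all seeds $y,y'$:

- for each node $v$, a measure $\mu_v^{yy'}$ on $\Sigma^2$;
- for each leaf $v$, a measure $\alpha_v$ on $C_v$;
- for each internal node $v$, measures $\pi_v^{yy'}$ on $\Sigma^4$, $\tau_v^y$ on $\Sigma^2$, and $\lambda_v^y$ on $\Sigma$.

We write a point of $\Sigma^4$ as $(a,b,a',b')$. Here $a,b$ stand for the fingerprints of the left and right child under $y$, and $a',b'$ for those under $y'$.

The equations are as follows. An identity between measures means one equation per point.

- **(E1)** At a leaf, $\alpha_v$ has total mass $z_0$, and $\mu_v^{yy'}=\phi_{yy'}\alpha_v$.
- **(E2)** If $v$ has children $l$ and $r$, the images of $\pi_v^{yy'}$ under $(a,a')$, $(b,b')$ and $(a+b,a'+b')$ are $\mu_l^{yy'}$, $\mu_r^{yy'}$ and $\mu_v^{yy'}$, respectively.
- **(E3)** The images of $\pi_v^{yy'}$ under $(a,b)$ and $(a',b')$ are $\tau_v^y$ and $\tau_v^{y'}$, respectively.
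- **(E4)** At an internal node, the first marginal of $\mu_v^{yy'}$ is $\lambda_v^y$.
- **(E5)** At the root, $\lambda_v^y(a)=0$ for all $a\ne0$.

Call this system $A_0z=0$. Its size is $O(nq^{4s+2})$. The variables $\lambda_v^y(a)$ are its *outputs*, and there are at most $nq^{s+1}$ of them.

**Lemma 5.** *For a yes-instance, $A_0z=0$ has a 0/1 solution with $z_0=1$, activity $O(nq^2)$, and at most $nq$ nonzero outputs.*

*Proof.* Fix vectors that sum to zero. Let each $\alpha_v$ be the point mass on the chosen vector. Let every other measure be the point mass on the corresponding fingerprints of the partial sums. The equations hold by additivity. There are $O(nq^2)$ identities in (E1)–(E4), each contributing $2$ to the activity, and (E5) contributes nothing. ∎

The next lemma is the main step. It shows that a solution with few large outputs can be decoded from the leaves to the root.

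**Lemma 6.** *For a no-instance, every $z\ge0$ with $z_0=1$ and $\|A_0z\|\le\eta$ has at least $T$ outputs of value at least $\theta$.*

*Proof.* Call these outputs *heavy*, and suppose that there are fewer than $T$. Every identity holds up to $\ell_1$ error $\eta$. Every measure also has total mass within $\eta$ of $1$, because a chain of distinct identities connects it to $z_0$.

We claim that each node $v$ of height $j$ has a probability distribution $\nu_v$, supported on at most $T$ vectors of $W_v$, with

$$
\mathbb E_{y,y'}\big\|\mu_v^{yy'}-\phi_{yy'}\nu_v\big\|\le e_j:=2\eta\cdot256^j. \tag{1}
$$

Since $j\le\log_2n$, we have $\eta\le e_j\le2s/n\le1/100$. At a leaf, normalising $\alpha_v$ proves the claim. Now let $v$ have children $l,r$ that satisfy it, and put $e=e_{j-1}$.

*Decoding the children.* Let $D_y^l$ and $D_y^r$ be the decoders of Lemma 3(3) for $\nu_l$ and $\nu_r$. Define

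$$
F_y(a,b)=D_y^l(a)+D_y^r(b)\in W_v,\qquad \rho^y=F_y\tau_v^y.
$$

For fixed $y,y'$, call $(a,a')$ *good* if it equals $\phi_{yy'}(u)$ for some $u\in\operatorname{supp}\nu_l$ that is decoded correctly under both seeds. Define good pairs $(b,b')$ in the same way for $r$. A tuple $(a,b,a',b')$ is good if both of its pairs are.

On average over the seeds, $\phi_{yy'}\nu_l$ gives mass at most $2\eta$ to pairs that are not good. The same holds for $r$. By (1) and (E2), the average $\pi_v^{yy'}$-mass of tuples that are not good is at most $2(2\eta+e+\eta)\le8e$.

On a good tuple,

$$
F_y(a,b)=F_{y'}(a',b')\qquad\text{and}\qquad(a+b,a'+b')=\phi_{yy'}\big(F_y(a,b)\big).
$$

Take the images of $\pi_v^{yy'}$ under both sides of each equality, and use (E2) and (E3). Since $16e+2\eta\le18e$, we obtain

$$
\mathbb E\|\rho^y-\rho^{y'}\|\le18e,\qquad \mathbb E\|\mu_v^{yy'}-\phi_{yy'}\rho^y\|\le18e.
$$

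Choose $y_0$ such that $\rho=\rho^{y_0}$ satisfies $\mathbb E_y\|\rho^y-\rho\|\le18e$. The triangle inequality and (E4) give

$$
\mathbb E\|\mu_v^{yy'}-\phi_{yy'}\rho\|\le36e,\qquad \mathbb E\|\lambda_v^y-\phi_y\rho\|\le37e. \tag{2}
$$

The measure $\rho$ is supported on $W_v$, and its mass is within $\eta$ of $1$.

*Reducing the support.* Let $S$ be the set of pairs $(y,a)$ for which $\lambda_v^y(a)$ is heavy. The other entries of $\lambda_v^y$ have total mass at most $\theta|\Sigma|=\eta$. So (2) implies

$$
\sum_u\rho(u)\Pr_y\big[(y,\phi_y(u))\notin S\big]\le38e.
$$

If $u$ is not popular for $S$, the probability in this sum is at least $1/2$. Such vectors therefore have $\rho$-mass at most $76e$.

Let $\nu_v$ be the normalised restriction of $\rho$ to the popular vectors. As $|S|<T\le\eta qT$, Lemma 3(2) shows that its support has fewer than $T$ elements. Restriction changes $\rho$ by at most $76e$, and normalisation by at most $76e+\eta\le77e$. With (2), the error in (1) is at most $189e\le e_j$. This proves the claim.

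*The root.* Consider the measure $\rho$ constructed at the root. By (E5) and (2), the average mass of $\phi_y\rho$ outside $0$ is at most $38e<1/2$. In a no-instance, every vector in the support of $\rho$ is nonzero. By Lemma 3(1), the same average is then at least $(1-2\eta)(1-\eta)>1/2$, a contradiction. ∎

The system $A_0$ is much larger than $T$, but its number of outputs is close to $T$. We exploit this by attaching a fresh copy of the system to every output. In the exponents below, the constants hidden by $O(\cdot)$ are absolute.

**Lemma 7.** *For fixed $s$, one can construct in polynomial time a matrix $A$ of size at most $n^{s^3+O(s^2)}$ with the following properties.*

1. *For a yes-instance, $Az=0$ has a 0/1 solution with $z_0=1$ and activity $n^{O(s^2)}$.*
2. *For a no-instance, every $z\ge0$ with $z_0=1$ and $\|Az\|\le\eta\theta^s$ has at least $n^{s^3}$ nonzero entries.*

*Proof.* Start with one copy of $A_0$ at depth $0$. For each output of a copy at depth $j<s-1$, create a copy at depth $j+1$ whose scale is that output. There are at most $2(nq^{s+1})^{s-1}$ copies, each of size $O(nq^{4s+2})$. This gives the size bound.

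For a yes-instance, use Lemma 5 in each copy with scale $1$, and set all variables to zero in each copy with scale $0$. At most $2(nq)^{s-1}$ copies have scale $1$, and each contributes $O(nq^2)$ to the activity.

For a no-instance, consider a copy at depth $j$ with scale at least $\theta^j$. After division by its scale, its error is at most $\eta$. By Lemma 6, at least $T$ of its outputs have value at least $\theta^{j+1}$. By induction, at least $T^s=n^{s^3}$ outputs at depth $s-1$ are nonzero. ∎

**Theorem 8.** *For every $\varepsilon>0$, packet selection in a network of $p$ links is NP-hard to approximate within $p^{1-\varepsilon}$. This holds for unit packets with prescribed routes of at most three links, on planar networks of treewidth two. The rejection cost $c$ is part of the input, and $t$ and $1/c$ are polynomial in $p$.*

*Proof.* Apply Lemma 4 to the matrix of Lemma 7, with $B=n^{s^3}$ and $\gamma=\eta\theta^s$. For fixed $s$, the running time, $t$ and $1/c$ are polynomial in $n$. Moreover, $n\le p\le n^{s^3+O(s^2)}$.

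A yes-instance gives $OPT\le n^{O(s^2)}$, and a no-instance gives $OPT\ge n^{s^3}$. The ratio is at least $p^{1-O(1/s)}$, which exceeds $p^{1-\varepsilon}$ for large enough $s$. ∎

## 5 Hardness on stars

On a star, a packet only moves load from one node to another, so the bundles of Lemma 4 are unavailable. We instead force a unit of load along a path that spells out the fingerprints of the partial sums. Each fingerprint is represented by many leaves. Different phases use different representatives, so a solution must pay for a large share of them to rely on that fingerprint.

Fix an integer $r\ge2$. Use fingerprints with $s=1$, $h=n^{3r}$ and $q=n^{4r+2}$, so that $T=h$ and $\eta=n^{-r-1}$. Set

$$
k=12r+8,\qquad N=n^{10r+4},\qquad \Lambda=nqN=n^{14r+7},\qquad B=h^2N=n^{16r+4}.
$$

**The star.** The hub is $o$, and links are directed towards the leaves. There are *chain leaves* $d_1,\dots,d_\Lambda$. A *label* is a triple $(i,y,a)\in[n]\times\mathbb F_q\times\mathbb F_q$. Each label owns $3kN$ further leaves, called *gates*. They are written $(i,y,a;j,\kappa,\xi)$ with $j\in[3]$, $\kappa\in[k]$ and $\xi\in\mathbb Z_N$. Hence

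$$
p=\Lambda+3knq^2N=\Theta(n^{18r+9}).
$$

**The phases.** There is one phase for each choice of seeds $y_1,y_2,y_3$ and shifts $\xi_1,\dots,\xi_k\in\mathbb Z_N$. Their number is $J=q^3N^k$. Fix a phase and put $\Phi=(\phi_{y_1},\phi_{y_2},\phi_{y_3})$.

For $\mathbf a\in\mathbb F_q^3$, let $\iota_j(\mathbf a)\in\mathbb Z_N$ encode injectively the two coordinates other than $a_j$. This is possible because $N\ge q^2$. For $i\in[n]$, the *corridor* $(i,\mathbf a)$ is a directed path through the $3k$ gates

$$
\big(i,y_j,a_j;\ j,\kappa,\ \iota_j(\mathbf a)+\xi_\kappa\big),\qquad j\in[3],\ \kappa\in[k],
$$

in lexicographic order of $(j,\kappa)$. Within a phase, any one of these gates determines $(i,\mathbf a)$. Different corridors are therefore disjoint.

The digraph of the phase consists of the corridors and the following arcs:

- the *chain arcs* $o\to d_1\to\dots\to d_\Lambda$;
- for each $u\in C_1$, an arc from $d_\Lambda$ to the start of corridor $(1,\Phi(u))$;
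- for each $i\ge2$, $\mathbf a\in\mathbb F_q^3$ and $u\in C_i$, an arc from the end of corridor $(i-1,\mathbf a)$ to the start of corridor $(i,\mathbf a+\Phi(u))$;
- an arc from the end of corridor $(n,\mathbf 0)$ to $o$.

At most $P=(3k+7)nq^3$ arcs are not chain arcs.

A round offers one unit packet per arc, routed through the star from the tail of the arc to its head. The arcs are offered in topological order, beginning with $o\to d_1$ and ending with the arc into $o$. Each phase consists of $R=2B$ rounds, and the phases are concatenated in any order. The rejection cost is $c=\Lambda/(JRP)$.

**Lemma 9.** *For a yes-instance, $OPT\le(3k+2)\Lambda$.*

*Proof.* Let $\sigma_i=u_1+\dots+u_i$ be the partial sums of a solution. In every round, accept the chain and the path through the corridors $(i,\Phi(\sigma_i))$ back to $o$. Each visited leaf receives one unit and then passes it on, so it needs capacity $1$.

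Over all phases, the gates in use belong to the $nq$ labels $(i,y,\phi_y(\sigma_i))$. They cost at most $3knqN=3k\Lambda$. The chain costs $\Lambda$, and the rejections cost at most $cJRP=\Lambda$. ∎

**Lemma 10.** *For a no-instance with $n$ large enough, $OPT\ge B$.*

*Proof.* Suppose that a solution costs less than $B$. Call a gate *open* if its link carries an accepted packet at some time. Call a label *heavy* if it owns at least $N/n$ open gates. Fewer than $B$ gates are open, so fewer than $Bn/N=nh^2=\eta qT$ labels are heavy.

A phase is *blocked* if its digraph has no path from $d_\Lambda$ to $o$ whose gates are all open. We first show that a uniformly random phase is blocked with probability at least $1/2$.

Fix the seeds, and consider a corridor that has a label which is not heavy. It contains $k$ gates of this label, selected by the $k$ independent shifts. They are all open with probability at most $n^{-k}$. So, except with probability $nq^3n^{-k}=1/n$, every fully open corridor has only heavy labels.

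Outside this exceptional event, a phase that is not blocked yields vectors $u_i\in C_i$ with the following two properties. All labels $(i,y_j,\phi_{y_j}(\sigma_i))$ of their partial sums are heavy, and $\Phi(\sigma_n)=\mathbf 0$. We bound the probability that such vectors exist.

For $0<i<n$, let $U_i$ be the set of vectors that are popular for $\{(y,a):(i,y,a)\text{ is heavy}\}$. Put $U_0=U_n=\{0\}$ and $\sigma_0=0$. These sets do not depend on the phase, and each has at most $h$ elements by Lemma 3(2). Since $\sigma_n\ne0$, there is a first index $i$ with $\sigma_i\notin U_i$. Then

$$
\sigma_i\in(U_{i-1}+C_i)\setminus U_i .
$$

This leaves at most $7nh$ possibilities for $(i,\sigma_i)$. Fix one of them. If $i<n$, a random seed gives it a heavy label with probability at most $2\eta$. If $i=n$, a random seed gives it fingerprint zero with probability at most $2\eta$, by Lemma 3(1). The three seeds are independent, so the total probability is at most $7nh(2\eta)^3=56/n^2$. For large $n$, at least half of the phases are therefore blocked.

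Now fix a blocked phase. Let $X$ be the set of open gates reachable from $d_\Lambda$ through open gates. For $i\in[\Lambda]$, no packet accepted in this phase starts in $X\cup\{d_i,\dots,d_\Lambda\}$ and ends outside it. The total load of these leaves thus grows by at least the number of packets accepted on the chain arc into $d_i$. That number is at most the total capacity, which is less than $B=R/2$.

So each chain arc has at least $R/2$ rejections in each blocked phase. The rejection cost is at least

$$
c\cdot\frac J2\cdot\Lambda\cdot\frac R2=\frac{\Lambda^2}{4P}=\frac{n^{16r+7}}{4(3k+7)}>B,
$$

a contradiction. ∎

**Theorem 11.** *For every $\varepsilon>0$, packet selection with unit packets on a star with $p$ links is NP-hard to approximate within $p^{1/9-\varepsilon}$. The rejection cost $c$ is part of the input, and $t$ and $1/c$ are polynomial in $p$.*

*Proof.* For fixed $r$, the construction takes polynomial time, and $t$ and $1/c$ are polynomial in $n$. Lemmas 9 and 10 give a gap of $\Omega(n^{2r-3})$, while $p=\Theta(n^{18r+9})$. The ratio $(2r-3)/(18r+9)$ tends to $1/9$. ∎

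## 6 Extensions

### 6.1 Choosing the topology

In the model of [7], a packet specifies only its endpoints and weight. The players choose which links to create, and pay a creation cost $K$ per link in addition to the capacity and rejection costs.

**Corollary 12.** *For every fixed $K>0$ and $\varepsilon>0$, this problem is NP-hard to approximate within $p^{1/9-\varepsilon}$ for $p$ players. This holds with equal packet weights, when the rejection cost is part of the input.*

*Proof.* Take an instance from Theorem 11, and let its $p$ nodes, including the hub, be the players. Multiply the weights and the rejection cost by $x=\lceil Kp\rceil$. Building the star gives a solution of cost at most $x(OPT+1)$.

For the converse we use the comparison with a star from [7]. In any topology, the net amount received by a player varies by at most the total capacity of that player's links. The same accepted set is therefore feasible on the star with at most twice the total capacity. Every solution thus costs at least $x\cdot OPT/2$, and the gap shrinks only by a constant factor. ∎

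### 6.2 A nearly matching algorithm

We use the following result of Alweiss, Liu and Sawhney [1, Theorem 1.1]. Given $t$ vectors in $\mathbb R^p$ of Euclidean norm at most $1$, a randomised polynomial-time algorithm finds signs such that, with probability at least $1-\delta$, every signed prefix sum has $\ell_\infty$ norm $O(\log(pt/\delta))$. We combine it with standard bit-by-bit rounding [11].

**Theorem 13.** *For arbitrary networks, routes, weights and $f,m\ge0$, a randomised polynomial-time algorithm finds a solution of cost $O(p\log(pt))\cdot OPT$ with probability at least $9/10$.*

*Proof.* The case $f=m=0$ is trivial. Otherwise put $c_i=fx_i+m$. Then $\min_i\min\{x_i,c_i\}\le OPT\le\sum_ic_i$. By trying powers of two and keeping the best result, we may assume that we know a value $G$ with $OPT\le G\le2\,OPT$.

Find $z\in[0,1]^t$ satisfying the linear constraints

$$
z_i=0\ \text{ if }\|v_i\|>G,\qquad \Big\|\sum_{i\le j}z_iv_i\Big\|_\infty\le G\ \text{ for all }j,\qquad \sum_i(1-z_i)c_i\le G.
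$$

An optimal solution is feasible here, because accepting packet $i$ needs total capacity at least $\|v_i\|$.

Let $b=\lceil\log_2t\rceil$, and round each $z_i$ up to a multiple of $2^{-b}$. This changes each load by at most $G$ and does not increase the rejection cost.

For $j=b,\dots,1$, consider the packets for which $z_i$ is an odd multiple of $2^{-j}$. Their vectors have Euclidean norm at most $G$. Compute signs for them with $\delta=1/(10b)$, and change each $z_i$ by $\pm2^{-j}$ accordingly. If this would increase the rejection cost, reverse all the signs. The entries stay in $[0,1]$ and become multiples of $2^{1-j}$. Every load changes by $O(2^{-j}G\log(pt))$.

With probability at least $9/10$, all $b$ steps succeed. Then $z$ is integral, its rejection cost is at most $G$, and each of the $p$ links needs capacity $O(G\log(pt))$. ∎

## 7 Discussion and future work

For polynomially many packets, Theorems 8 and 13 determine the exponent of the best polynomial-time approximation ratio in networks, assuming NP ⊄ BPP. It is one, already for unit packets and three hops. The hardness proof for one link in [15] relies on the packet weights. Here the difficulty comes from deciding which links receive any capacity.

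For stars our bounds do not match: the exponent lies between $1/9$ and $1$. It is open whether two hops admit a ratio $p^{1-\delta}$ for some $\delta>0$, which would separate them from three hops. It would also be useful to identify conditions on the traffic, beyond the clustering condition of [7], under which polylogarithmic ratios are possible.

## References

1. R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021. arXiv:2006.14009.
2. E. Amaldi, V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.* 209, 1998.
3. S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 1997.
4. G. Avarikioti, Y. Wang, R. Wattenhofer. Algorithmic blockchain channel design. arXiv:1810.07603, 2018.
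5. M. Bastankhah, K. Chatterjee, M. A. Maddah-Ali, S. Schmid, J. Svoboda, M. Yeo. Online admission control and rebalancing in payment channel networks. arXiv:2209.11936, 2022.
6. M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, S. Schmid. Competitive transaction admission in PCNs: Online knapsack with positive and negative items. arXiv:2604.08205, 2026.
7. K. Chatterjee, J. M. Křišťan, S. Schmid, J. Svoboda, M. Yeo. Boosting payment channel network liquidity with topology optimization and transaction selection. DISC 2025. arXiv:2508.14524.
8. V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
9. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56(4), 2009.
10. R. J. Lipton. Efficient checking of computations. STACS 1990.
11. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.
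12. D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79, 2013.
13. R. C. Merkle. A digital signature based on a conventional encryption function. CRYPTO 1987.
14. OpenAI. Preprint on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory, for attribution only.
15. S. Schmid, J. Svoboda, M. Yeo. Weighted packet selection for rechargeable links: Complexity and approximation. arXiv:2204.13459, 2022.
16. V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54, 1990.
17. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS 1999.
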